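# Price-Hedge: The Exact Cost of a Treatment Budget in Adaptive Neyman Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment is scarce, an experiment can give it to only $n$ of its $T$ units, and the optimal design directs it to the strata where outcomes vary most. Without a budget, adaptive designs are known to recover the optimal Neyman variance for fixed potential outcomes arriving in any order. We show that a budget makes this impossible, and we determine the loss exactly. Suppose that outcomes have bounded fourth moments, treated outcomes have mean square at most one, the number of strata is at least two and $o(n)$, and $n\le T/e$. Then, over all adaptive designs and all estimators, the minimax excess of mean squared error over the Neyman variance is $(e^{-2}+o(1))/n$. This value is attained by Price-Hedge, a design which never exceeds the budget and has an exactly unbiased estimator. When $n/T\to0$, we also characterize all attainable guarantees that bound error and spending by continuous nondecreasing functions of the Neyman variance. In that regime, Neyman efficiency is attainable if spending may depend on the population, while fixing either the spending or the precision in advance costs an explicit logarithmic factor.

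## 1 Introduction

Drug supplies, cash transfers and expert annotations are all limited. An experimenter who can treat only $n$ units gains precision by treating those whose outcomes are hardest to predict. The problem solved by Neyman (1934) has this form: a fixed sample is divided among strata in proportion to size times standard deviation. The standard deviations are rarely known, so one would like to learn them during the experiment.

Dai, Gradu and Harshaw (2023) showed that such learning needs no sampling model. Their design approaches the Neyman variance on fixed potential outcomes, whatever the order of arrival. In their problem treatment is unlimited, so treating one unit takes nothing from the next. A budget links the rounds. Whether a unit merits a scarce treatment now depends on how variable the later units will be, and the past need not reveal this.

We ask how much of the Neyman design's precision can be kept under a budget. Our contributions are as follows. Throughout, outcomes have bounded fourth moments and treated outcomes have mean square at most one. The asymptotic results take $n\to\infty$ with $K$ strata, where $2\le K=o(n)$.

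1. **Minimax Neyman Regret.** For $n\le T/e$, the smallest worst-case excess error is $(e^{-2}+o(1))/n$. If the Neyman design is given the budget $n/c$, the constant becomes $ce^{2-4c}$, provided that $c\ge1/2$ and $n\le ce^{1-2c}T$. The lower bound covers every adaptive design and every estimator, biased or not.

2. **Price-Hedge.** We construct a design which attains these values. Its finite-sample guarantee applies to any family of $e^{o(n)}$ covariate-dependent Bernoulli designs with bounded regression adjustments. The remainder term does not depend on $T$.

3. **Attainable Guarantees.** For $n/T\to0$, we give a necessary and sufficient condition for error and spending to be bounded by prescribed continuous nondecreasing functions of the Neyman variance. It shows that the best competitive ratio, down to a Neyman standard error of $a_*/\sqrt n$, is exactly $1+\frac12\log(1/a_*)$. If $1/a_*$ is an integer not exceeding $K$, designs which ignore outcomes or spend at an even pace have ratio at least $1/a_*$.

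### 1.1 Related Work

Design-based Neyman regret was introduced by Dai, Gradu and Harshaw (2023). Noarov et al. (2025) obtain logarithmic regret under stronger conditions, together with multigroup guarantees. Chen et al. (2025) add regression adjustment and establish the optimal dependence on $T$. Li and Zhao (2026) develop inference for general adaptive designs. These results do not impose a treatment budget.

Budgets have been studied extensively for independent and identically distributed units. Hahn, Hirano and Karlan (2011) estimate a constrained optimal design from a pilot, and Armstrong (2022) proves the corresponding efficiency bound for arbitrary adaptive designs. Carpentier and Munos (2011) and Morikawa, Pervin and Kim (2026) study adaptive stratified sampling, and Zrnic and Candès (2024) study labeling budgets. Zhao (2023) applies competitive analysis to multi-stage Neyman allocation. In these settings, early observations are informative about the whole population.

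Two papers treat adversarial streams with related objectives. Nguyen et al. (2019) show that maintaining a stratified sample can cost a factor of order $K$ in variance, in a model where values are visible and sampled items may be discarded. Abernethy et al. (2015) purchase importance-weighted data under a budget, using advance knowledge of a quantity similar to our index $A$ below.

Raising the price of a resource as it is consumed is a standard idea in online algorithms (El-Yaniv et al., 2001; Zhou, Chakrabarty and Lukose, 2008). Logarithmic ratios also arise for adversarial bandits with knapsacks (Immorlica et al., 2022) and under horizon uncertainty (Balseiro, Kroer and Kumar, 2023). We borrow from this literature both the rising price and the use of instances that stop at an unknown time. Our learning step is exponential weighting with importance-weighted losses (Auer et al., 2002), used to enforce many constraints at once in the manner of Blackwell (1956). The new step is a way of combining prices with learning that loses no constant factor, along with a matching statistical lower bound.

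## 2 Preliminaries

### 2.1 Potential Outcomes Framework

A *population* is a deterministic sequence $(x_t,y_t(1),y_t(0))_{t=1}^T$ of covariates and potential outcomes. In round $t$, the experimenter sees $x_t$, chooses $Z_t\in\{0,1\}$ using the history and private randomness, and observes $Y_t=y_t(Z_t)$. The estimand is
$$\tau=\frac1T\sum_{t=1}^T\tau_t,\qquad \tau_t=y_t(1)-y_t(0).$$
The horizon $T$ and the budget $n$ are known, with $3\le n\le T/2$. We write $f=n/T$.

A *procedure* consists of a design that satisfies $\sum_tZ_t\le n$ on every run, together with any estimator $\hat\tau$ computed from the observed history. Survey sampling from a stream is the special case $y_t(0)=0$.

### 2.2 Asymptotic Framework and Assumptions

**Assumption 1.** For a constant $C\ge1$,
$$\frac1T\sum_t y_t(1)^2\le1\qquad\text{and}\qquad\frac1T\sum_t y_t(z)^4\le C^4\quad\text{for }z\in\{0,1\}.$$

The first condition says that an upper bound on the scale of the treated outcomes is known and serves as the unit of measurement. Nothing is assumed about the order of the units.

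Limits are taken as $n\to\infty$ with $C$ fixed, and $T$ and $K$ may depend on $n$. All $o(1)$ terms are uniform over populations satisfying Assumption 1.

## 3 The Neyman Design under a Budget

A *rule* $d$ specifies for each round a probability $q_t\in(0,1)$ and a centering value $m_t$, both determined by $x_1,\dots,x_t$. It treats units independently and estimates $\tau$ by the average of the unbiased terms
$$\hat\tau_t=(Y_t-m_t)\Big(\frac{Z_t}{q_t}-\frac{1-Z_t}{1-q_t}\Big).\tag{1}$$
The Horvitz–Thompson estimator has $m_t=0$. The augmented estimator with predictions $\mu_t(1)$ and $\mu_t(0)$ has $m_t=(1-q_t)\mu_t(1)+q_t\mu_t(0)$.

Define the cost
$$\ell_t(q,m)=f\Big[\frac{(y_t(1)-m)^2}{q}+\frac{(y_t(0)-m)^2}{1-q}\Big],$$
and write $\ell_t(d)=\ell_t(q_t,m_t)$. Let
$$L(d)=\frac1T\sum_t\ell_t(d),\qquad V(d)=L(d)-\frac fT\sum_t\tau_t^2,\qquad B(d)=\frac1n\sum_tq_t .$$
Then $V(d)/n$ is the variance of the rule, and $B(d)$ is the expected share of the budget that it uses.

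Suppose that $x_t\in\{1,\dots,K\}$ is a stratum label. A rule is *stratified* if $(q_t,m_t)$ depends only on $x_t$. The normalized *Neyman variance* with budget $n/c$ is
$$V^*(c)=\inf\{V(d):d\text{ stratified},\ B(d)\le1/c\}.$$
The infimum is taken with knowledge of the whole population. When $c=1$, the oracle and the experimenter have the same budget.

Let $W_k$ be the share of units in stratum $k$, and let $S_k$ be the standard deviation of $y_t(1)$ within it. The *Neyman index* is $A=\sum_kW_kS_k\in[0,1]$. For small $f$ we recover the classical formula.

**Proposition 3.1.** *Under Assumption 1, $\;cA^2-4C^2f\le V^*(c)\le cA^2+c\sqrt f+10C^2f$.*

## 4 Budgeted Neyman Allocation: A Pricing Approach

### 4.1 The Minimax Neyman Regret

**Definition 1.** The *Neyman regret* of a procedure on a population is $n\,\mathbb E(\hat\tau-\tau)^2-V^*(c)$. The *minimax Neyman regret* $\mathcal R(c)$ is the infimum, over procedures, of the largest regret on a population satisfying Assumption 1.

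Our main result identifies its limit.

**Theorem 4.1.** *Fix $C\ge1$ and $c\ge1/2$. If $2\le K=o(n)$ and $n\le ce^{1-2c}\,T$, then*
$$\mathcal R(c)\longrightarrow c\,e^{2-4c}.$$
*In particular, $\mathcal R(1)\to e^{-2}$ when $n\le T/e$. The upper bound needs only $n\le T/2$ and is achieved with an unbiased estimator.*

The lower bound uses only outcomes $y_t(1)\in\{-1,0,1\}$ and $y_t(0)=0$. It continues to hold if the budget is imposed only in expectation. If $K\to\infty$, it also holds when all stratum labels are announced before the experiment.

The regret decays exponentially in $c$. It is about $0.135$ at $c=1$ and below $0.005$ at $c=2$.

### 4.2 Price-Hedge: Exponential Weights with a Rising Price

A *price curve* is a measurable function $\theta:[0,1]\to(0,\infty)$, extended by $\theta(a)=1$ for $a>1$. Write
$$G(a)=\int_0^a\theta(u)\,du,\qquad H(a)=\int_0^a\frac{du}{\theta(u)}.$$

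As motivation, imagine that $f$ is small and the standard deviations are known. Treating a unit from stratum $k$ with probability $fS_k/\theta$ adds about $\theta S_k/T$ to the normalized variance and uses a share $S_k/(\theta T)$ of the budget. Let a clock advance by $S_k/T$ in this round, and read the price $\theta$ off the clock. The clock ends at $A$, the variance is $G(A)$, and the spending is $H(A)$. The oracle uses the constant price $A$, which the experimenter does not know until the end.

Price-Hedge obtains such guarantees without estimating the standard deviations. It relies on the coordinates $h=f/q$ and $v=hm$, in which
$$\ell_t=f\tau_t^2+\frac{\big((h-f)\,y_t(1)+f\,y_t(0)-v\big)^2}{h-f}.\tag{2}$$
This is the square of an affine function divided by a positive affine function. Hence $\ell_t$ is jointly convex in $(h,v)$ for $h>f$. The rate of spending $1/h$ is convex as well, so rules can be averaged in these coordinates.

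To *trim* a rule at level $\gamma\le1/2$, we make two changes in each round. If $h<f+\gamma$, we raise $h$ to $f+\gamma$ and keep $v$. If $h>1/\gamma$, we lower $h$ to $1/\gamma$ and keep $m$.

Given a family $\mathcal D$ of $N$ rules, set
$$\varepsilon=\Big(\frac{\log(nN)}n\Big)^{1/10},\quad\gamma=\varepsilon^2,\quad\eta=f\varepsilon^9,\quad\lambda=\frac{1+2\varepsilon}{1-4\varepsilon},\quad r=\lceil\varepsilon n\rceil .$$
An *expert* is a pair $(d,s)$, where $d$ is a trimmed member of $\mathcal D$ and $s\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1/\varepsilon]$. The number $s$ is a candidate for the oracle's price. We add one further expert, the *guard*, which has $h_t=1/\gamma$, $m_t=0$ and $s=1/\gamma$. A superscript $d$ marks the values prescribed by rule $d$.

> **Algorithm 1: Price-Hedge**
>
> **Input:** a family $\mathcal D$ and a price curve with $H(1)\le1$. Set $a_0=0$.
>
> **For** $t=1,\dots,T$:
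>
> 1. If $a_{t-1}\ge1+\varepsilon$, or if $n-r$ units have been treated, go to the reserve phase.
> 2. Weight the experts by $\pi_t(d,s)\propto\exp\big(-\eta\sum_{i<t}g_i(d,s)\big)$. Let $(h_t,v_t)$ be the $\pi_t$-average of $(h_t^d,v_t^d)$.
> 3. Treat with probability $P_t=f/h_t$. Compute $\hat\tau_t$ from (1) with probability $P_t$ and centering $M_t=v_t/h_t$.
> 4. Define $a_t$ by $H(a_t)=H(a_{t-1})+\lambda P_t/n$. Let $\Delta_t=T(a_t-a_{t-1})$.
> 5. Charge each expert $g_t(d,s)=\hat\ell_t(d)+s^2/h_t^d+2(\gamma^{-1}-s)\Delta_t$, where
> $$\hat\ell_t(d)=f\,(Y_t-m_t^d)^2\Big[\frac{Z_t}{q_t^dP_t}+\frac{1-Z_t}{(1-q_t^d)(1-P_t)}\Big].$$
>
> **Reserve phase:** draw a uniform $r$-subset of $\{1,\dots,T\}$ and treat the remaining units that belong to it. Compute the remaining $\hat\tau_t$ from (1) with probability $r/T$ and centering $0$.
>
> **Output:** $\hat\tau=T^{-1}\sum_t\hat\tau_t$.

The clock is driven by spending alone. When the design spends too quickly, the clock advances and rewards experts with large $s$. Those experts are penalized most for spending, so they pull the probabilities down.

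**Theorem 4.2.** *Suppose that Assumption 1 holds, every rule in $\mathcal D$ has $|m_t|\le C$, and the price curve satisfies $1/\Theta\le\theta\le\Theta$ and $H(1)\le1$. For each $c>0$ there are constants $\varepsilon_0>0$ and $C'$, depending only on $(C,\Theta,c)$, such that the following holds when $\varepsilon\le\varepsilon_0$. Price-Hedge treats at most $n$ units, its estimator is unbiased, and for every $d\in\mathcal D$ with $B(d)\le1/c$,*
$$n\operatorname{Var}(\hat\tau)\le V(d)+\max_{0\le a\le1}\big\{G(a)-ca^2\big\}+C'\varepsilon .$$

The covariates in Theorem 4.2 are arbitrary, and the design need not know in advance which rules satisfy $B(d)\le1/c$. Theorem 4.1 uses a grid of stratified rules and the curve
$$\theta(a)=2c\max\{a,\;e^{1-2c}\}.\tag{3}$$
For that family, the weights factor across strata given $s$, so the rules never have to be enumerated.

## 5 Attainable Guarantees

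An experimenter may prefer a relative guarantee, or may wish to save treatments on easy populations. When treatment is scarce, price curves describe all such possibilities.

**Definition 2.** Let $\Phi,\Psi:[0,1]\to[0,\infty)$ be continuous and nondecreasing, with $\Psi\le1$. The pair $(\Phi,\Psi)$ is *attainable* if some sequence of procedures satisfies, uniformly under Assumption 1,
$$n\,\mathbb E(\hat\tau-\tau)^2\le\Phi(A)+o(1)\qquad\text{and}\qquad\frac1n\,\mathbb E\sum_tZ_t\le\Psi(A)+o(1).$$

**Theorem 5.1.** *Suppose that $2\le K=o(n)$ and $n/T\to0$. Then $(\Phi,\Psi)$ is attainable if and only if some price curve satisfies*
$$\int_0^a\theta\le\Phi(a)\qquad\text{and}\qquad\int_0^a\frac1\theta\le\Psi(a)\qquad\text{for all }a\in[0,1].$$
*Every attainable pair is attained by Price-Hedge.*

In this regime, the error of the Neyman design multiplied by its expected number of treated units is $A^2+o(1)$. The next result makes four comparisons with that benchmark.

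**Corollary 5.2.** *In the setting of Theorem 5.1, fix $a_*\in(0,1]$ and let $\kappa=1+\frac12\log(1/a_*)$.*

1. ***Flexible spending.*** *The pair $\Phi(a)=\Psi(a)=a$ is attainable. Thus one design matches the Neyman product $A^2$ on every population.*
2. ***Fixed spending.*** *The pair $\Phi(a)=\kappa'\max\{a,a_*\}^2$, $\Psi\equiv1$ is attainable if and only if $\kappa'\ge\kappa$.*
3. ***Fixed precision.*** *The pair $\Phi\equiv\kappa'$, $\Psi(a)=\max\{a,a_*\}^2$ is attainable if and only if $\kappa'\ge\kappa$.*
4. ***A planning value.*** *Given $\hat a\in(0,1]$ and $\delta\in(0,1)$, one design has normalized error at most $\hat a^2/(1-\delta)+o(1)$ whenever $A\le\hat a$, and at most $(\kappa/\delta)\max\{A,a_*\}^2+o(1)$ always.*

Since $\kappa\to\infty$ as $a_*\to0$, no procedure stays within a constant factor of the Neyman variance on all populations.

## 6 Considering Alternative Designs

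We compare Price-Hedge with two simpler ways of respecting a budget. A design is *outcome-blind* if the law of its assignments does not depend on the potential outcomes. A design is *paced* if $\mathbb E\sum_{t\le uT}Z_t\le un+o(n)$ for each fixed $u\in(0,1)$. A paced design may adapt to outcomes in any other way.

**Proposition 6.1.** *Fix an integer $k\ge2$ and let $K\ge k$. Under an outcome-blind or paced design, with any estimator, the worst-case Neyman regret at $c=k/2$ is at least $1/(4c)-o(1)$. If $n/T\to0$ and $a_*=1/k$, such a design can attain the pair in Corollary 5.2(2) only if $\kappa'\ge1/a_*$.*

At $c=2$, these designs have regret at least $0.125$, compared with less than $0.005$ for Price-Hedge. At $a_*=0.1$, their ratio is at least $10$, compared with about $2.15$. Optimal worst-case performance requires both using the outcomes and being willing to spend ahead of schedule.

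## 7 Conclusion

Under a treatment budget, the Neyman variance cannot be recovered for every arrival order. We have determined the minimax loss and a design that achieves it, and for scarce treatments we have characterized the attainable guarantees in terms of the Neyman index.

Three questions remain open. At $c=1$ and $T/e<n\le T/2$, we prove that $e^{-2}$ is an upper bound but do not determine the exact value. The remainder in Theorem 4.2 decays slowly, and we have not tried to optimize it. Finally, we have not established a central limit theorem for the estimator.

# Appendix

## A General Analysis of Rules

We repeatedly use the identities
$$\ell_t=h\,(y_t(1)-m)^2+\Big(f+\frac{f^2}{h-f}\Big)(y_t(0)-m)^2,\qquad B(d)=\frac1T\sum_t\frac1{h_t^d}.\tag{4}$$

### A.1 The Neyman Variance (Proposition 3.1)

*Proof.* Let $d$ be stratified with $B(d)\le1/c$. By (4) and Cauchy–Schwarz,
$$L(d)\ge\sum_kW_kh_kS_k^2\ge A^2/B(d)\ge cA^2.$$
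Since $T^{-1}\sum_t\tau_t^2\le4C^2$, the lower bound follows.

For the upper bound, let $m_k$ be the stratum mean of $y_t(1)$ and take
$$h_k=2f+\frac{c(A+\sqrt f)}{S_k+\sqrt f}.$$
Then $B(d)\le1/c$ and $q_k\le1/2$. Hence $V(d)\le L(d)\le2f+cA(A+\sqrt f)+2f(C+1)^2$. ∎

### A.2 Trimming and Discretization

**Lemma A.1.** *If $|m_t|\le C$ for all $t$, trimming increases $L$ and $V$ by at most $5C^2\gamma$ and increases $B$ by at most $\gamma$. It does not increase $|m_t|$. Moreover, every $h\in[f+\gamma,1/\gamma]$ corresponds to a probability $q$ with $\min\{q,1-q\}\ge\gamma f$.*

*Proof.* With $u=h-f$, equation (2) reads
$$\ell_t=f\tau_t^2+u\,y_t(1)^2+2y_t(1)\big(fy_t(0)-v\big)+\big(fy_t(0)-v\big)^2/u .$$
Raising $u$ to $\gamma$ at fixed $v$ therefore adds at most $\gamma y_t(1)^2$. It lowers both $1/h$ and $|m|$.

Lowering $h$ to $1/\gamma$ at fixed $m$ adds at most $\gamma$ to $1/h$. By (4), it adds at most $\gamma(y_t(0)-m)^2$ to $\ell_t$, because $f^2/(\gamma^{-1}-f)\le\gamma$. Averaging over $t$ gives the stated bounds.

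Finally, $f/q=h\le1/\gamma$ and $f/(1-q)\le f+f^2/\gamma\le1/\gamma$. ∎

**Lemma A.2.** *For each $\delta>0$ there are constants $J_\delta$ and $C_\delta$, depending only on $(C,\delta)$, and a family $\mathcal D_\delta$ of at most $J_\delta^K$ stratified rules with $|m_t|\le C_\delta$, with the following property. For every population satisfying Assumption 1 and every $c>0$, some $d\in\mathcal D_\delta$ has*
$$V(d)\le V^*(c)+\delta\qquad\text{and}\qquad B(d)\le1/c+\delta .$$

*Proof.* Take a stratified rule with $B\le1/c$ and $V\le V^*(c)+\delta/4$. We may assume that each $m_k$ is the optimal value $(1-q_k)\bar y_k(1)+q_k\bar y_k(0)$, where bars denote stratum means. Jensen's inequality then gives $\sum_kW_km_k^4\le2C^4$. We modify the rule three times, each time adding at most $\delta/4$ to $V$ and to $B$.

First, strata with $|m_k|>C_\delta$ contain a share at most $w=2C^4/C_\delta^4$ of the units. Give them $(h,m)=(1,0)$, for which $\ell_t\le y_t(1)^2+y_t(0)^2$. This adds at most $w$ to $B$ and, by Cauchy–Schwarz, at most $2C^2\sqrt w$ to $V$. Choose $C_\delta\ge C$ large enough.

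Second, trim at a small enough level $\gamma'$ depending on $(C_\delta,\delta)$, using Lemma A.1.

Third, round $(h,m)$ to a grid in $[f+\gamma',1/\gamma']\times[-C_\delta,C_\delta]$. On this rectangle, (4) shows that $\ell_t$ and $1/h$ have Lipschitz constants $O(1+y_t(1)^2+y_t(0)^2)$, uniformly in $f$. A grid whose size $J_\delta$ depends only on $(C,\delta)$ therefore suffices. Let $\mathcal D_\delta$ consist of all maps from strata to this grid. ∎

## B Analysis of Price-Hedge (Theorem 4.2)

In this section, implicit constants depend only on $(C,\Theta,c)$, and $\varepsilon$ is sufficiently small. Note that $T\ge n\ge\varepsilon^{-10}$ and $r\le2\varepsilon n$.

Let $\sigma$ be the number of rounds completed before the reserve phase, and let $\alpha=a_\sigma$ be the final reading of the clock. The event $\{t\le\sigma\}$ is determined before $Z_t$ is drawn. So are $\pi_t$, $P_t$, $M_t$ and $\Delta_t$. We write $\mathbb E_t$ for expectation given that history and $\langle\pi_t,\cdot\rangle$ for an average over experts.

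At most $n-r$ units are treated by round $\sigma$, and at most $r$ afterwards. The budget therefore holds on every run.

As an average of trimmed values, $h_t$ lies in $[f+\gamma,1/\gamma]$. Step 4 reads $H(a_t)-H(a_{t-1})=\lambda/(Th_t)$, so $0\le\Delta_t\le\lambda\Theta/\gamma$. The clock thus moves by at most $\varepsilon$ per round, and
$$\alpha\le1+2\varepsilon,\qquad\sum_{t\le\sigma}P_t=\frac{nH(\alpha)}\lambda\le(1-4\varepsilon)n.\tag{5}$$

Let $N'\le3nN$ be the number of experts, and define
$$Q=\frac{\log N'}{\eta T}+\frac\eta{2T}\sum_{t\le\sigma}\langle\pi_t,g_t^2\rangle,\qquad\xi(d)=\frac1T\sum_{t\le\sigma}\big(\hat\ell_t(d)-\ell_t(d)\big).$$
The first lemma shows that these error terms are small.

**Lemma B.1.** *We have $\mathbb EQ=O(\varepsilon)$. For the rule $d$ of any fixed expert, $\mathbb E\xi(d)=0$ and $\mathbb E|\xi(d)|=O(\varepsilon^2)$.*

*Proof.* By construction, $\mathbb E_t\hat\ell_t(d)=\ell_t(d)$. Put $\omega_t=1+y_t(1)^4+y_t(0)^4$. By Lemma A.1, all four probabilities in the definition of $\hat\ell_t(d)$ are at least $\gamma f$. Hence $\mathbb E_t\hat\ell_t(d)^2=O(\omega_t\gamma^{-3}/f)$. Orthogonality of martingale increments gives
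$$\mathbb E\xi(d)^2=O(\gamma^{-3}/n)=O(\varepsilon^4).$$
The other two terms of $g_t$ are $O(\gamma^{-2})$ for every expert, including the guard. Thus $\mathbb E_tg_t^2=O(\omega_t\varepsilon^{-8}/f)$, and
$$\mathbb EQ=O\Big(\frac{\log(nN)}{n\varepsilon^9}+\frac{\eta}{f\varepsilon^8}\Big)=O(\varepsilon).\qquad∎$$

The next lemma is the central inequality. It holds on every run and for all experts at once, so $s$ may be chosen after $\alpha$ is known.

**Lemma B.2.** *For every expert $(d,s)$,*
$$0\le\frac1T\sum_{t\le\sigma}\langle\pi_t,\hat\ell_t\rangle\le\frac1T\sum_{t\le\sigma}\ell_t(d)+s^2B(d)-2s\alpha+\lambda G(\alpha)+\xi(d)+Q.\tag{6}$$

*Proof.* The charges are nonnegative. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\log\langle\pi_t,e^{-\eta g_t}\rangle\le-\eta\langle\pi_t,g_t\rangle+\tfrac{\eta^2}2\langle\pi_t,g_t^2\rangle .$$
The left sides telescope, and their sum is at least $-\log N'-\eta\sum_{t\le\sigma}g_t(d,s)$. Therefore
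$$\sum_{t\le\sigma}\langle\pi_t,g_t\rangle\le\sum_{t\le\sigma}g_t(d,s)+TQ.\tag{7}$$
The term $2\gamma^{-1}\Delta_t$ is common to all experts and cancels from (7).

Let $\bar s=\langle\pi_t,s\rangle$. Since $h_t=\langle\pi_t,h_t^d\rangle$, Cauchy–Schwarz gives
$$\Big\langle\pi_t,\frac{s^2}{h_t^d}-2s\Delta_t\Big\rangle\ge\frac{\bar s^2}{h_t}-2\bar s\Delta_t\ge-h_t\Delta_t^2 .$$
Applying Cauchy–Schwarz to $\sqrt\theta$ and $1/\sqrt\theta$ on $[a_{t-1},a_t]$ gives
$$(a_t-a_{t-1})^2\le\big(G(a_t)-G(a_{t-1})\big)\frac\lambda{Th_t}.$$
It follows that $\sum_{t\le\sigma}h_t\Delta_t^2\le\lambda TG(\alpha)$.

On the right of (7), we have $\sum_{t\le\sigma}\Delta_t=T\alpha$ and $\sum_{t\le\sigma}1/h_t^d\le TB(d)$. Substituting and dividing by $T$ proves (6). ∎

**Lemma B.3.** $\Pr(\sigma<T)=O(\varepsilon^2)$.

*Proof.* Suppose that $n-r$ units have been treated by round $\sigma$. Then (5) gives $\sum_{t\le\sigma}(Z_t-P_t)\ge2\varepsilon n$. This martingale has variance at most $n$, so the event has probability at most $1/(4\varepsilon^2n)\le\varepsilon^8$.

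For the other stopping condition, apply (6) to the guard, which has $L\le\gamma^{-1}+C^2$, $B=\gamma$ and $s=\gamma^{-1}$. Writing $\xi$ for its estimation error,
$$2\gamma^{-1}(\alpha-1)\le C^2+\lambda G(\alpha)+|\xi|+Q .$$
If $\alpha\ge1+\varepsilon$, the left side is at least $2/\varepsilon$, which forces $|\xi|+Q\ge1/\varepsilon$. By Markov's inequality and Lemma B.1, this has probability $O(\varepsilon^2)$. ∎

**Proposition B.4.** *Under the conditions of Theorem 4.2, $\hat\tau$ is unbiased. For every $d\in\mathcal D$ with $B(d)\le1/c$:*

*(a) $n\operatorname{Var}(\hat\tau)\le V(d)+\mathbb E[G(\alpha)-c\alpha^2]+O(\varepsilon)$;*

*(b) $\mathbb E\big(c\alpha^2-G(\alpha)-L(d)\big)_+=O(\varepsilon)$;*

*(c) $n^{-1}\mathbb E\sum_tZ_t\le\mathbb EH(\alpha)+2\varepsilon$.*

*Proof.* Let $p=r/T$. Then
$$T(\hat\tau-\tau)=\sum_{t\le\sigma}(\hat\tau_t-\tau_t)+\sum_{t>\sigma}(Z_t-p)\Big(\frac{y_t(1)}p+\frac{y_t(0)}{1-p}\Big).$$
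The first sum is a stopped martingale. The second has mean zero given the history at $\sigma$. Hence $\hat\tau$ is unbiased and the two sums are uncorrelated.

The inclusion indicators of a uniform $r$-subset have a covariance matrix of norm $p(1-p)T/(T-1)$. The second sum therefore has conditional variance $O(T/p)$, and it vanishes when $\sigma=T$. By Lemma B.3, its contribution to $n\operatorname{Var}(\hat\tau)$ is $O(\varepsilon^2n/r)=O(\varepsilon)$.

For the first sum, convexity of (2) gives $\ell_t(P_t,M_t)\le\langle\pi_t,\ell_t\rangle=\mathbb E_t\langle\pi_t,\hat\ell_t\rangle$. Thus
$$n\operatorname{Var}(\hat\tau)\le\mathbb E\,\frac1T\sum_{t\le\sigma}\big(\langle\pi_t,\hat\ell_t\rangle-f\tau_t^2\big)+O(\varepsilon).\tag{8}$$

Let $d'$ be the trimmed version of $d$, and choose a grid value $s$ with $|s-c\alpha|\le\varepsilon$. Since $B(d')\le1/c+\gamma$,
$$s^2B(d')-2s\alpha\le-c\alpha^2+\frac{(s-c\alpha)^2}c+\gamma s^2=-c\alpha^2+O(\varepsilon^2).$$
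As $\lambda=1+O(\varepsilon)$, inequality (6) becomes
$$0\le\frac1T\sum_{t\le\sigma}\langle\pi_t,\hat\ell_t\rangle\le\frac1T\sum_{t\le\sigma}\ell_t(d')+G(\alpha)-c\alpha^2+\xi(d')+Q+O(\varepsilon).\tag{9}$$

By (2), each $\ell_t(d')-f\tau_t^2$ is nonnegative. Their sum up to $\sigma$ is therefore at most $TV(d')$, and $V(d')\le V(d)+O(\gamma)$. Combining (8), (9) and Lemma B.1 proves (a).

Inequality (9) also gives $c\alpha^2-G(\alpha)-L(d)\le|\xi(d')|+Q+O(\varepsilon)$, which proves (b). Part (c) follows from the identity in (5), together with $\lambda\ge1$ and $r\le2\varepsilon n$. ∎

Theorem 4.2 follows from part (a) and $\alpha\le1+2\varepsilon$.

## C Lower Bounds for All Designs and Estimators

We place a prior on populations. Divide the units into $J$ consecutive blocks, with block $j$ ending at unit $\lceil jT/J\rceil$. Put $u_j=\lceil jT/J\rceil/T$ and $w_j=u_j-u_{j-1}$, and let $\beta=\sqrt n$.

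Fix the covariates and a set $I$ of *active* blocks. Independently for each $i\in I$, draw $\mu_i$ so that $(1+\mu_i)/2$ has the $\mathrm{Beta}\big(\frac{\beta-1}2,\frac{\beta-1}2\big)$ distribution. Then $\mathbb E\mu_i^2=1/\beta$. Given $\mu_i$, the outcomes $y_t(1)$ in block $i$ are independent signs with mean $\mu_i$. All other potential outcomes are zero.

Every realization satisfies Assumption 1. Expectations in this section include the prior.

**Lemma C.1.** *Let $n_i$ be the number of units treated in block $i$. For every design and estimator,*
$$n\,\mathbb E(\hat\tau-\tau)^2\ge\sum_{i\in I}\Big[\frac{(1-1/\beta)^2\,n\,w_i^2}{\mathbb En_i+\beta}-fw_i\Big].$$
*If the active units form a union of strata with total share $u>0$, then every realization has $A\le u$ and $V^*(c)\le(cu^2-fu)_+$.*

*Proof.* Assignments depend on the outcomes only through past observations. The posterior is therefore the prior conditioned on the observed values, and the blocks remain independent.

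Let $T_i=w_iT$, and let $\hat\mu_i$ be the posterior mean of $\mu_i$. The number of positive signs among the unobserved outcomes of block $i$ is beta-binomial. The block total thus has posterior variance
$$(1-\hat\mu_i^2)\frac{(T_i-n_i)(T_i+\beta-1)}{n_i+\beta}\ \ge\ (1-\hat\mu_i^2)\frac{T_i^2}{n_i+\beta}-T_i .$$
By Cauchy–Schwarz, $\sqrt{1-x}\ge1-x$ and $\mathbb E\hat\mu_i^2\le1/\beta$,
$$\mathbb E\frac{1-\hat\mu_i^2}{n_i+\beta}\ge\frac{\big(\mathbb E\sqrt{1-\hat\mu_i^2}\big)^2}{\mathbb En_i+\beta}\ge\frac{(1-1/\beta)^2}{\mathbb En_i+\beta}.$$
The mean squared error is at least the expected posterior variance of $\tau$. Summing over active blocks and multiplying by $n/T^2$ proves the first claim.

For the second claim, $S_k\le1$ on active strata and $S_k=0$ elsewhere, so $A\le u$. To bound $V^*(c)$, take $m=0$. Let $q$ increase to $\min\{1,f/(cu)\}$ on active strata and decrease to zero elsewhere, keeping $B\le1/c$. Then $V$ tends to $(cu^2-fu)_+$. ∎

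The next lemma extracts a price curve from an arbitrary procedure. Take $J=\lfloor n^{1/4}\rfloor$. Under prior $j$, blocks $1,\dots,j$ are active and form stratum 1, and the remaining units form stratum 2. Write $\mathbb E^{(j)}$ for the corresponding expectation.

**Lemma C.2.** *For every procedure there is a price curve such that, uniformly in $j\le J$,*
$$G(u_j)\le n\,\mathbb E^{(j)}(\hat\tau-\tau)^2+fu_j,\qquad H(u_j)\le\frac1n\mathbb E^{(j)}\sum_tZ_t+o(1).$$

*Proof.* The priors with $j\ge i$ agree until the end of block $i$. Hence $\bar n_i=\mathbb E^{(j)}n_i$ is the same for all $j\ge i$. On $(u_{i-1},u_i]$, set
$$\theta=\frac{(1-1/\beta)^2\,n\,w_i}{\bar n_i+\beta}.$$
The first inequality is Lemma C.1. For the second,
$$H(u_j)=(1-1/\beta)^{-2}\sum_{i\le j}\frac{\bar n_i+\beta}n,$$
where $\sum_i\bar n_i\le n$ and $J\beta/n\to0$. ∎

This proof uses the budget only in expectation. If $K\to\infty$, it also works with $J=\min\{K,\lfloor n^{1/4}\rfloor\}$ and the blocks themselves as strata. The labels are then the same under every prior and can be announced in advance. This justifies the remarks after Theorem 4.1.

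**Lemma C.3.** *Let $\theta_*$ be a nondecreasing price curve on $[0,1]$ that is constant on $[0,a_*)$, where $a_*\in(0,1]$. Let $G_*$ and $H_*$ be its integrals, and suppose that $H_*(1)=1$. For every price curve with $G(1)$ and $H(1)$ finite, some $a\in[a_*,1]$ satisfies $G(a)\ge G_*(a)/H(1)$.*

*Proof.* There is a finite measure $\nu$ on $[a_*,1]$ with $\nu([x,1])=\theta_*(x)^{-2}$ for almost every $x\in[0,1]$. By Fubini's theorem and Cauchy–Schwarz,
$$\int G\,d\nu=\int_0^1\frac\theta{\theta_*^2}\ge\frac{\big(\int_0^11/\theta_*\big)^2}{H(1)}=\frac1{H(1)}.$$
Also $\int G_*\,d\nu=\int_0^11/\theta_*=1$. So $G<G_*/H(1)$ cannot hold throughout $[a_*,1]$. ∎

## D Proofs of the Remaining Results

### D.1 Minimax Neyman Regret (Theorem 4.1)

Let $a_*=e^{1-2c}$, and let $\theta_*$ be the curve (3). For $a\in[0,1]$,
$$H_*(1)=\frac{1+\log(1/a_*)}{2c}=1,\qquad G_*(a)-ca^2=ca_*^2-c\,(a_*-a)_+^2 .$$

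*Upper bound.* Fix $\delta>0$ and run Price-Hedge with $\theta_*$ and $\mathcal D_\delta$. Since $K=o(n)$, we have $\varepsilon\to0$. Put $c'=c/(1+c\delta)$, so that $1/c'=1/c+\delta$ and $c-c'\le c^2\delta$. Lemma A.2 and Theorem 4.2, applied with $C_\delta$ and $c'$, give
$$n\operatorname{Var}(\hat\tau)\le V^*(c)+ca_*^2+(1+c^2)\delta+o(1).$$
Letting $\delta\to0$ sufficiently slowly yields $\limsup\mathcal R(c)\le ca_*^2=ce^{2-4c}$.

*Lower bound.* Let a procedure have worst-case regret $R$, and take its curve from Lemma C.2, so that $H(1)\le1+o(1)$. If $u_j\ge a_*$, then $f\le ca_*\le cu_j$. Lemma C.1 then gives $V^*(c)\le cu_j^2-fu_j$ under prior $j$, and hence
$$G(u_j)\le cu_j^2+R .$$
The mesh of the points $u_j$ tends to zero and $G$ is increasing. Therefore $G(a)\le ca^2+R+o(1)$ uniformly on $[a_*,1]$.

By Lemma C.3, some $a$ in this interval has $G(a)\ge ca^2+ca_*^2-o(1)$. Thus $R\ge ca_*^2-o(1)$, where the error term does not depend on the procedure. ∎

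### D.2 Attainable Guarantees (Theorem 5.1)

*Necessity.* Suppose that $(\Phi,\Psi)$ is attainable, and let $\theta_n$ be the curves from Lemma C.2. Under prior $j$ we have $A\le u_j$. Using $f\to0$ and the monotonicity and continuity of $\Phi$ and $\Psi$,
$$\int_0^a\theta_n\le\Phi(a)+o(1),\qquad\int_0^a\frac1{\theta_n}\le\Psi(a)+o(1)\qquad\text{for all }a\in[0,1].$$

We use the theorem of Komlós (1967): a sequence bounded in $L^1$ has a subsequence such that the Cesàro means of every further subsequence converge almost everywhere to one integrable function. Applying it twice, we find a subsequence along which the means of $\theta_n$ converge to some $\theta$ and the means of $1/\theta_n$ converge to some $\psi$.

Jensen's inequality gives $1/\theta\le\psi<\infty$ almost everywhere. Fatou's lemma then shows that $\theta$ satisfies both required inequalities.

*Sufficiency.* First let $1/\Theta\le\theta\le\Theta$ and $H(1)\le1$. Fix $\delta\in(0,1)$ and run Price-Hedge with $\theta$ and $\mathcal D_\delta$. For each fixed $c$, Proposition 3.1, Lemma A.2 and $f\to0$ provide $d\in\mathcal D_\delta$ with
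$$V(d)\le L(d)\le cA^2+\delta+o(1),\qquad B(d)\le1/c',\qquad c'=c/(1+c\delta).$$
The design does not depend on $c$, so we may use two values of $c$.

With $c=\delta$, Proposition B.4(a) gives
$$n\operatorname{Var}(\hat\tau)\le\mathbb EG(\alpha)+2\delta+o(1).$$

With $c=\delta^{-1/2}$, we have $c/c'=1+\sqrt\delta$ and $1/c'\le2\sqrt\delta$. Since $G(\alpha)\le2\Theta$, Proposition B.4(b) gives
$$\mathbb E(\alpha-A)_+^2\le\mathbb E(\alpha^2-A^2)_+\le7\Theta\sqrt\delta+o(1).$$

Both $G$ and $H$ are increasing and $\Theta$-Lipschitz. Together with Proposition B.4(c), this shows that normalized variance and spending exceed $G(A)$ and $H(A)$ by at most $O(\Theta^{3/2}\delta^{1/4})+o(1)$. Let $\delta\to0$ sufficiently slowly.

For a general curve satisfying the condition, truncate it to $[1/\Theta,\Theta]$. Then multiply it by the larger of $1$ and the resulting value of $H(1)$. The new curve is bounded above and below and has $H(1)\le1$. By dominated convergence, its two integrals converge uniformly to the original ones as $\Theta\to\infty$. A diagonal argument completes the proof. ∎

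### D.3 Consequences (Corollary 5.2)

For part 1, take $\theta\equiv1$.

For part 2, let $\theta_*(a)=\kappa a_*$ for $a<a_*$ and $\theta_*(a)=2\kappa a$ otherwise. Then $H_*(1)=1$ and $G_*(a)\le\kappa\max\{a,a_*\}^2$, with equality on $[a_*,1]$. This proves attainability for $\kappa'\ge\kappa$, and Lemma C.3 excludes $\kappa'<\kappa$.

For part 3, a curve $\theta$ satisfies the condition of Theorem 5.1 for the pair in part 2 exactly when $\kappa'/\theta$ satisfies it for the pair in part 3.

For part 4, define $\theta$ by
$$\frac1{\theta(a)}=\frac{1-\delta}{\hat a}\,\mathbf 1[a\le\hat a]+\frac\delta{\theta_*(a)}.$$
Then $H(1)=1$, $G(\hat a)\le\hat a^2/(1-\delta)$ and $G\le G_*/\delta$. Apply Theorem 5.1 to $(G,1)$. ∎

### D.4 Alternative Designs (Proposition 6.1)

Use the prior of Appendix C with $J=k$ blocks, each its own stratum, and a single active block $i$. For a paced design, take $i=1$. For an outcome-blind design, take the block with the smallest expected number of treatments.

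In both cases, $\mathbb En_i\le n/k+o(n)$ and $w_i\to1/k$. By Lemma C.1, some population has
$$n\,\mathbb E(\hat\tau-\tau)^2\ge\frac{1-f}k-o(1),\qquad A\le\frac1k+o(1),\qquad V^*(k/2)\le\frac{1/2-f}k+o(1).$$
Its regret at $c=k/2$ is at least $1/(2k)-o(1)=1/(4c)-o(1)$.

If $f\to0$ and $a_*=1/k$, the guarantee in Corollary 5.2(2) requires $\kappa'/k^2\ge1/k$. That is, $\kappa'\ge1/a_*$. ∎
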